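# ON THE CONVERGENCE OF CENTRAL PATHS IN CONVEX SEMIDEFINITE PROGRAMMING WITHOUT ANALYTICITY

Claude

*Autonomous unpublished manuscript*

This paper concerns semidefinite programs with a differentiable convex objective, linear equality constraints, a strictly feasible point and a nonempty compact solution set. López and Ramírez studied the convergence of their primal-dual central paths when both the objective and the kernel of the spectral penalty are analytic. We show that neither analyticity assumption is needed if the kernel satisfies $s\upsilon'(s)\to0$ at the origin and is supplemented by a second term, such as $\mu^2\operatorname{trace}(X^{-1})$, where $\mu$ is the penalty parameter. The modified path converges, without strict complementarity, to explicit centers of the primal and dual optimal sets. A barrier independent of $\mu$ does the same whenever some optimal dual slack is nonzero. We then prove that a modification or restriction of this kind is unavoidable: for every fixed Legendre function on the semidefinite cone of order $n\ge3$, some problem with a $C^\infty$ convex objective has a primal-dual central path without a limit.

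*Keywords:* semidefinite programming, central paths, penalty/barrier functions, Legendre functions, maximal complementarity

*Classification:* 90C22, 90C25, 90C51

## 1. INTRODUCTION

Penalty and barrier methods for semidefinite programming (SDP) replace the cone constraint by a term $\mu\Psi(X)$ and let $\mu$ tend to zero. The resulting minimizers and multipliers form the primal-dual central path. For the usual functions $\Psi$, its limit points are optimal. Whether it has a single limit is a harder question, especially in the absence of strict complementarity.

For linear SDP and the logarithmic barrier the answer is positive. Halická, de Klerk and Roos [10] gave a proof by curve selection and showed that the limit need not be the analytic center. Finer information on this path and its weighted variants can be found in [5, 7, 15]. Graña Drummond and Peterzil [9] treated convex programs with analytic data. López and Ramírez [13] considered the functions $\Psi_\upsilon(X)=\sum_i\upsilon(\lambda_i(X))$ for a large class of kernels $\upsilon$. Their Theorem 3.5 asserts primal-dual convergence when $\upsilon$ and the objective $f$ are analytic, without identifying the limit. (Some control of $\upsilon$ at the origin is also needed there; see Example 4.9.)

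Less is known without analyticity. The primal path converges if $\upsilon(0)$ is finite [13, Theorem 3.2]. Over polyhedra, Iusem and Monteiro [11] obtained dual convergence for a class of separable barriers. On the negative side, Gilbert, Gonzaga and Karas [8] constructed oscillating central paths with $C^\infty$ convex data, and Bolte and Pauwels [6] constructed a Legendre function on a square with a divergent central path. These examples leave open whether a well-chosen function on the semidefinite cone could give primal-dual convergence for all smooth convex objectives.

Our purpose is to answer this question and to remove analyticity from the convergence theorem of [13]. Under the assumptions (A1)–(A3) of that paper, recalled below, we prove the following.

* Let $\upsilon$ and $\sigma$ be kernels with $s\upsilon'(s)\to0$ as $s\to0$ and $t\sigma'(t)\to0$ as $t\to\infty$. For every differentiable convex $f$, the primal-dual path of
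$$f(X)+\mu\Psi_\upsilon(X)+\mu\Psi_\sigma(X/\mu)$$
converges to a maximally complementary solution. The limits of the primal matrix and of the dual slack depend only on the kernels and the optimal sets (Theorem 3.6). Both limit conditions are necessary if $n\geq 2$ and $t\sigma'(t)$ is bounded at infinity (Proposition 4.5).
* For the same $\upsilon$ and any $\kappa>0$, the fixed barrier $\Psi_\upsilon(X)+\kappa\log\operatorname{trace}(X^{-1})$ has this convergence property on all problems with a nonzero optimal dual slack (Theorem 3.7).
* For $n\ge3$, no fixed Legendre function, spectral or not, gives primal-dual convergence for all $C^\infty$ convex objectives (Theorem 4.3).

The first two results concern modified penalizations. The third shows that they would be false for the unmodified path of [13], whatever the kernel.

The convergence proof combines a monotonicity argument going back to McLinden [14] with the idea of selection by a vanishing regularization (see Attouch [2]), applied to the primal and dual variables at once. Scaled terms such as $\mu\sigma(\cdot/\mu)$ are classical [3, 4]. The divergence proof rests on a Baire category dichotomy: a function $\Psi$ that escapes an obstruction to primal convergence must meet an obstruction to dual convergence.

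Section 2 fixes the setting. Section 3 contains the convergence theorems. Section 4 contains the divergence results and closes with examples.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$. The positive semidefinite and positive definite cones are $\mathcal S^n_+$ and $\mathcal S^n_{++}$. If $X$ has eigenvalues $\lambda_i(X)$ and orthonormal eigenvectors $e_i(X)$, a scalar function $\varphi$ acts on it by $\varphi(X)=\sum_i\varphi(\lambda_i(X))e_i(X)e_i(X)^\top$. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$, and $E_i=\mathbf e_i\mathbf e_i^\top$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. The problem, its dual and the standing assumptions

Let $f:\mathcal S^n\to\mathbb R$ be convex and differentiable, hence $C^1$, and let $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, where $m=0$ is allowed. We study
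$$(P)\qquad \min\{f(X):X\in\mathcal F_P\},\qquad \mathcal F_P=\{X\in\mathcal S^n_+:\mathcal AX=b\}.$$
All problems in this paper, including the counterexamples, satisfy the following assumptions.

(A1) The solution set $S(P)$ is nonempty and compact.

(A2) The set $\mathcal F_P^0=\mathcal F_P\cap\mathcal S^n_{++}$ contains a matrix $X^0$.

(A3) $A_1,\dots,A_m$ are linearly independent.

Given any $X^*\in S(P)$, the solutions of the Lagrangian dual $(D)$ are the pairs $(S^*,y^*)$ such that
$$S^*\succeq0,\qquad S^*+\mathcal A^*y^*=\nabla f(X^*),\qquad\langle X^*,S^*\rangle=0.\tag{1}$$
Conversely, a feasible $X^*$ for which (1) is solvable is optimal. Since $S^*$ determines $y^*$, we let $S(D)$ denote the set of optimal slacks $S^*$. It is nonempty, convex and compact by (A2). A pair in $S(P)\times S(D)$ is *maximally complementary* if each component has maximal rank in its set.

By convexity, (A1) gives
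$$f(X)\ge c\|X\|-C\qquad(X\in\mathcal F_P).\tag{2}$$

### 2.3. Penalty and barrier functions and their central paths

**Definition 2.1.** A *Legendre function on $\mathcal S^n_+$* is a closed proper convex function $\Psi$ such that $\operatorname{int}\operatorname{dom}\Psi=\mathcal S^n_{++}$, $\Psi$ is strictly convex and differentiable on $\mathcal S^n_{++}$, and $\|\nabla\Psi(X)\|\to\infty$ as $X$ approaches any boundary point.

A *kernel* is a strictly convex $C^1$ function $\upsilon$ on $(0,\infty)$ with $\upsilon'(0^+)=-\infty$. It is extended by $\upsilon(0)=\upsilon(0^+)$ and by $+\infty$ on the negative axis.

All kernels of [13] are kernels in this sense. For every kernel, $\Psi_\upsilon(X)=\sum_i\upsilon(\lambda_i(X))$ is a Legendre function on $\mathcal S^n_+$, with gradient $\upsilon'(X)$; see Lewis [12]. We need two standard facts. The first is [1, Lemma 4.2], and the second follows from [17, Theorems 23.8 and 26.1].

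**Lemma 2.2.** *Let $\Psi$ be a Legendre function on $\mathcal S^n_+$.*

*(i) If $X_k\succ0$ tends to a singular matrix $\bar X$, then every limit point $V$ of $-\nabla\Psi(X_k)/\|\nabla\Psi(X_k)\|$ satisfies $V\succeq0$ and $\langle V,\bar X\rangle=0$.*

*(ii) On an affine subspace that meets $\mathcal S^n_{++}$, the sum of $\Psi$ and a finite convex function has at most one minimizer, and a minimizer is positive definite.*

Given a family $(\Psi_\mu)_{\mu>0}$ of Legendre functions, consider
$$(P_\mu)\qquad\min\{f(X)+\mu\Psi_\mu(X):\mathcal AX=b\}.$$
Its optimality conditions are
$$X\in\mathcal F^0_P,\qquad S=-\mu\nabla\Psi_\mu(X),\qquad S+\mathcal A^*y=\nabla f(X).\tag{3}$$
Their solution $(X(\mu),S(\mu),y(\mu))$ is the *primal-dual central path*. If $X(\mu)$ and $S(\mu)$ converge as $\mu\to0$, so does $y(\mu)$, by (A3).

Suppose that $\Psi_\mu=\Psi$ is fixed. Since $\Psi$ has an affine minorant, (2) shows that $X(\mu)$ exists and is bounded for small $\mu$. Comparing it with arbitrary points of $\mathcal F_P^0$ shows that its limit points lie in $S(P)$.

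## 3. CONVERGENT CENTRAL PATHS

### 3.1. Centers of the optimal sets

Let $K\subset\mathcal S^n_+$ be nonempty, convex and compact. Its elements of maximal rank form a dense convex subset. They have a common range, which contains the range of every element of $K$.

**Definition 3.1.** The *$\upsilon$-center* of $K$ is the minimizer of $\sum_{\lambda_i(X)>0}\upsilon(\lambda_i(X))$ among the elements $X$ of $K$ of maximal rank.

There is at most one such point, by strict convexity. Its existence in the cases we use will follow from the proofs. For $\upsilon=-\log$ it is the analytic center. For $\upsilon(0)<\infty$ it is the minimizer of $\Psi_\upsilon$ over $K$.

We shall work with kernels satisfying
$$\text{(H1)}\qquad \lim_{s\to0^+}s\upsilon'(s)=0.$$
This holds whenever $\upsilon(0)<\infty$, because $0\le-s\upsilon'(s)\le\upsilon(0)-\upsilon(s)$ for small $s$. It also holds for some barriers, for instance those equal to $\log\log(1/s)$ near $0$.

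Put $\varphi=-\upsilon'$. For $\bar X,Y\succeq0$, with $\lambda_i=\lambda_i(\bar X)$ and $e_i=e_i(\bar X)$, define
$$\Delta_\upsilon(\bar X,Y)=\begin{cases}\sum_{\lambda_i>0}\varphi(\lambda_i)\,(e_i^\top Ye_i-\lambda_i)&\text{if }\operatorname{Im}Y\subset\operatorname{Im}\bar X,\\ +\infty&\text{otherwise.}\end{cases}$$
Note that $\Delta_\upsilon(\bar X,\bar X)=0$.

**Lemma 3.2.** *Let $\upsilon$ be a kernel satisfying (H1).*

*(i) If $X_k\succ0$, $X_k\to\bar X$ and $Y\succeq0$, then $\liminf_k\langle\varphi(X_k),Y-X_k\rangle\ge\Delta_\upsilon(\bar X,Y)$.*

*(ii) If $\bar X\in K$ and $\Delta_\upsilon(\bar X,Y)\le0$ for all $Y\in K$, then $\bar X$ is the $\upsilon$-center of $K$.*

*Proof.* (i) By (H1), $s\varphi(s)$ extends continuously to $s=0$ with value $0$. Hence
$$\langle\varphi(X_k),X_k\rangle\to\sum_{\lambda_i>0}\lambda_i\varphi(\lambda_i).$$
The function $\varphi_M=\min\{\varphi,M\}$, with $\varphi_M(0)=M$, is continuous on $[0,\infty)$. Therefore
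$$\liminf_k\langle\varphi(X_k),Y\rangle\ge\langle\varphi_M(\bar X),Y\rangle=\sum_{\lambda_i>0}\varphi_M(\lambda_i)e_i^\top Ye_i+M\sum_{\lambda_i=0}e_i^\top Ye_i .$$
The last sum vanishes if $\operatorname{Im}Y\subset\operatorname{Im}\bar X$ and is positive otherwise. Let $M\to\infty$.

(ii) Finiteness of $\Delta_\upsilon(\bar X,\cdot)$ on $K$ shows that $\bar X$ has maximal rank. Regard the elements of $K$ as operators on $\operatorname{Im}\bar X$. Then $-\Delta_\upsilon(\bar X,Y)$ is the derivative at $\bar X$, in the direction $Y-\bar X$, of the convex function in Definition 3.1. These derivatives are nonnegative, so $\bar X$ is the minimizer. □

**Remark 3.3.** On the primal path of the fixed function $\Psi_\upsilon$, every $X^*\in S(P)$ satisfies
$$\mu\langle\varphi(X),X^*-X\rangle=\langle\nabla f(X),X^*-X\rangle\le0.$$
Under (H1), Lemma 3.2 therefore shows that this primal path converges to the $\upsilon$-center of $S(P)$. For $\upsilon(0)<\infty$, this is [13, Theorem 3.2].

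### 3.2. Simultaneous selection of the two centers

We first record a boundedness criterion.

**Lemma 3.4.** *Consider a family of pairs $(X,S)$ with $X$ in a bounded subset of $\mathcal F^0_P$ and*
$$S=\sum_is_i\,e_i(X)e_i(X)^\top\in\nabla f(X)+\operatorname{Im}\mathcal A^*.$$
*Suppose that the $s_i$ are uniformly bounded below and that, for each $\delta>0$, those with $\lambda_i(X)\ge\delta$ are uniformly bounded. Then $S$ is bounded.*

*Proof.* Take $\delta=\lambda_{\min}(X^0)/2$. The sum
$$\sum_is_i\big(e_i(X)^\top X^0e_i(X)-\lambda_i(X)\big)=\langle S,X^0-X\rangle=\langle\nabla f(X),X^0-X\rangle$$
is bounded, and so are its terms with $\lambda_i(X)\ge\delta$. In each remaining term, the factor of $s_i$ lies in $[\delta,\|X^0\|]$. These terms are bounded below, hence also above, and the claim follows. □

The next proposition is the common core of our two convergence theorems. Let $\upsilon$ and $\vartheta$ be kernels satisfying (H1), with $\vartheta'<0$, and put $\varphi=-\upsilon'$ and $\chi=-\vartheta'$. Consider $\mu,\rho>0$, $X\in\mathcal F_P^0$ and $U\succ0$ related by
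$$S:=\mu\varphi(X)+U\in\nabla f(X)+\operatorname{Im}\mathcal A^*,\qquad X=\rho\mu\,\chi(U).\tag{4}$$

**Proposition 3.5.** *(i) Relation (4) implies that, for all $X^*\in S(P)$ and $S^*\in S(D)$,*
$$\langle\varphi(X),X^*-X\rangle+\rho\,\langle\chi(U),S^*-U\rangle\le0.\tag{5}$$

*(ii) Suppose that (4) holds along a sequence on which $\mu\to0$, $X$ and $U$ are bounded, and $\rho$ stays in a compact subset of $(0,\infty)$. Then $X$ tends to the $\upsilon$-center of $S(P)$, and $S$ tends to the $\vartheta$-center of $S(D)$.*

*Proof.* (i) Since $\nabla f$ is monotone and $X-X^*\in\operatorname{Ker}\mathcal A$, we have $\langle S-S^*,X-X^*\rangle\ge0$. As $\langle X^*,S^*\rangle=0$, this reads
$$\mu\langle\varphi(X),X^*-X\rangle+\langle U,X^*\rangle+\langle X,S^*-U\rangle\le0 .$$
Drop the nonnegative middle term, substitute $X=\rho\mu\chi(U)$ in the last one, and divide by $\mu$.

(ii) The function $\chi$ is positive and decreasing, and $U$ is bounded. So the eigenvalues of $X$ lie in $[c\mu,C]$, and those of $\mu\varphi(X)$ lie between $\mu\varphi(C)$ and $\mu\varphi(c\mu)$. Both bounds tend to $0$, the second by (H1). Thus $S-U\to0$. By (H1) for $\vartheta$, we also have
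$$\langle X,U\rangle=\rho\mu\operatorname{trace}(U\chi(U))\to0.$$

Let $(\bar X,\bar S,\bar\rho)$ be a limit point of $(X,U,\rho)$. The preceding facts show that $(\bar X,\bar S)$ satisfies (1), so it belongs to $S(P)\times S(D)$. Applying Lemma 3.2(i) to both terms of (5), we obtain
$$\Delta_\upsilon(\bar X,X^*)+\bar\rho\,\Delta_\vartheta(\bar S,S^*)\le0\qquad(X^*\in S(P),\ S^*\in S(D)).$$
The choice $S^*=\bar S$ and Lemma 3.2(ii) identify $\bar X$ as the $\upsilon$-center of $S(P)$. The choice $X^*=\bar X$ identifies $\bar S$ as the $\vartheta$-center of $S(D)$. The bounded sequence $(X,S)$ therefore has a single limit point. □

### 3.3. Convergence of the primal-dual path

Let $\sigma$ be a kernel satisfying
$$\text{(H2)}\qquad\lim_{t\to\infty}t\sigma'(t)=0,$$
for example $1/t$ or $\log(1+1/t)$. Then $\psi=-\sigma'$ is a decreasing bijection of $(0,\infty)$. The conjugate function
$$\hat\sigma(s)=\sup_{t>0}\{-st-\sigma(t)\}$$
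is a kernel with $-\hat\sigma'=\psi^{-1}>0$. The substitution $s=\psi(t)$ shows that $\hat\sigma$ satisfies (H1). We can now state the main convergence result.

**Theorem 3.6.** *Let $\upsilon$ and $\sigma$ be kernels satisfying (H1) and (H2), respectively, and let*
$$\Psi_\mu(X)=\Psi_\upsilon(X)+\Psi_\sigma(X/\mu).\tag{6}$$
*For every problem $(P)$ with a differentiable convex objective satisfying (A1)–(A3), the primal-dual central path exists for small $\mu$ and converges as $\mu\to0$. The limit of $X(\mu)$ is the $\upsilon$-center of $S(P)$, and the limit of $S(\mu)$ is the $\hat\sigma$-center of $S(D)$. In particular, the limit is maximally complementary.*

*Proof.* The function $\Psi_\mu$ is induced by the kernel $\upsilon(s)+\sigma(s/\mu)$, so it is Legendre. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\sigma(t)\ge-\varepsilon t-C_\varepsilon$. Hence, on $\mathcal S^n_+$,
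$$\mu\Psi_\mu(X)\ge-\mu C(1+\|X\|)-\varepsilon\operatorname{trace}(X)-n\mu C_\varepsilon .$$
Since $\sigma$ decreases, $\mu\Psi_\mu(X^0)$ is bounded above for $\mu\le1$. Taking $\varepsilon$ small and using (2), we see that $X(\mu)$ exists and is bounded for small $\mu$.

Write $X=X(\mu)$ and $U=\psi(X/\mu)\succ0$. Conditions (3) give (4) with $\vartheta=\hat\sigma$ and $\rho=1$. The eigenvalues $\mu\varphi(\lambda_i(X))+\psi(\lambda_i(X)/\mu)$ of $S(\mu)$ satisfy the hypotheses of Lemma 3.4, so $S(\mu)$ is bounded. Since $\mu\varphi(X)\succeq-CI$, the matrix $U$ is bounded too. Proposition 3.5(ii) now applies along every sequence $\mu\to0$. □

The dependence on $\mu$ in (6) can be replaced by a coupling between the eigenvalues, at the price of excluding the case $S(D)=\{0\}$.

**Theorem 3.7.** *Let $\upsilon$ be a kernel satisfying (H1), let $\kappa>0$, and define*
$$\Psi(X)=\Psi_\upsilon(X)+\kappa\log\operatorname{trace}(X^{-1})\qquad(X\succ0),$$
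*with $\Psi=+\infty$ elsewhere. Then $\Psi$ is a Legendre function on $\mathcal S^n_+$. Its primal-dual central path converges for every problem $(P)$ with a differentiable convex objective satisfying (A1)–(A3) and $S(D)\ne\{0\}$. The limit of $X(\mu)$ is the $\upsilon$-center of $S(P)$, and the limit of $S(\mu)$ maximizes $\operatorname{trace}(S^{1/2})$ over $S(D)$. The limit is maximally complementary.*

*Proof.* The function $x\mapsto\log\sum_i\exp(-\log x_i)$ is symmetric and convex on the positive orthant. So $\log\operatorname{trace}(X^{-1})$ is convex, by [12]. Thus $\Psi$ is strictly convex and differentiable on $\mathcal S^n_{++}$ and tends to $+\infty$ at the boundary, which makes it Legendre. In particular, $X=X(\mu)$ exists and is bounded for small $\mu$.

We have $S(\mu)=\mu\varphi(X)+U$, where
$$U=\kappa\mu\,\frac{X^{-2}}{\operatorname{trace}(X^{-1})}.$$
The eigenvalue of $U$ associated with $e_i(X)$ is at most $\kappa\mu/\lambda_i(X)$. Lemma 3.4 shows, as before, that $S(\mu)$ and $U$ are bounded.

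The matrix $X$ is a multiple of $U^{-1/2}$, and $\langle X,U\rangle=\kappa\mu$. Hence (4) holds with
$$\vartheta(s)=-2\sqrt s,\qquad\chi(s)=s^{-1/2},\qquad\rho=\kappa/\operatorname{trace}(U^{1/2}).$$
Since $U$ is bounded, $\rho$ is bounded away from zero.

To bound $\rho$ above, take $0\ne S^*\in S(D)$ and $X^*\in S(P)$. We have $U^{-1/2}\succeq(\rho/\kappa)I$, so (5) gives
$$\frac{\rho^2}{\kappa}\operatorname{trace}(S^*)\le\rho\langle U^{-1/2},S^*\rangle\le\kappa+\langle\varphi(X),X\rangle-\langle\varphi(X),X^*\rangle\le C.$$
The last step uses (H1) and $\varphi(X)\succeq-CI$. Proposition 3.5(ii) completes the proof. □

## 4. DIVERGENT CENTRAL PATHS

In this section we show that no fixed function can match Theorem 3.6 when $n\ge3$. As in [6, 8], the counterexamples are built by prescribing first-order data along a sequence.

### 4.1. Two constructions of smooth convex functions

Fix a $C^\infty$ convex function $h:\mathbb R\to[0,\infty)$ such that $h=0$ on $(-\infty,0]$, $h'>0$ on $(0,\infty)$, and $h'(1)=1$. The first construction will make the primal path oscillate.

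**Lemma 4.1.** *Let $(\Psi_\mu)$ be a family of Legendre functions on $\mathcal S^n_+$, and let $Y_0\ne Y_1$ belong to $\mathcal S^n_+$. Suppose that, arbitrarily close to each of $Y_0$ and $Y_1$, there is $X\succ0$ such that $-\nabla\Psi_\mu(X)$ has a limit point $G$ as $\mu\to0$ with*
$$\langle G,Y_0-X\rangle<0,\qquad\langle G,Y_1-X\rangle<0.\tag{7}$$
*Then there is a coercive $C^\infty$ convex function $f$ for which both $Y_0$ and $Y_1$ are limit points of the primal central path of $\min\{f(X):X\succeq0\}$.*

*Proof.* Let $f_0(X)=h(\|X\|^2-R^2)$, where $R>\max\{\|Y_0\|,\|Y_1\|\}$. We construct convex functions $f_k=f_{k-1}+h_k$, each vanishing on an open neighborhood of $\{Y_0,Y_1\}$.

Given $f_{k-1}$, choose $X_k\succ0$ in that neighborhood, within $1/k$ of $Y_{k\bmod2}$, with a limit point $G$ satisfying (7). Choose $\delta>0$ such that both quantities in (7) are less than $-\delta$. Along a sequence $\mu\to0$, the matrices $G_\mu=-\nabla\Psi_\mu(X_k)$ tend to $G$. For a term $\mu_k<1/k$ of this sequence, put
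$$h_k(X)=\mu_k\delta\,h\big(1+\langle G_{\mu_k},X-X_k\rangle/\delta\big).$$
If $\mu_k$ is small enough, $h_k$ vanishes near $Y_0$ and $Y_1$.

Since $\nabla f_k(X_k)=\mu_kG_{\mu_k}$, the point $X_k$ is the unique minimizer of the closed convex function $f_k+\mu_k\Psi_{\mu_k}$. So there is $\varepsilon_k>0$ such that all $\varepsilon_k$-minimizers of this function lie within $1/k$ of $X_k$.

As $\mu_k\to0$, the function $h_k$ and all its derivatives tend to zero locally uniformly. When choosing $\mu_k$, we may therefore also require that the $C^k$ norm of $h_k$ on the ball of radius $k$ be at most $2^{-k}$, and that $h_k(X_j)\le2^{-k}\varepsilon_j$ for $j<k$.

Then $f=\lim_kf_k$ is convex and $C^\infty$. It grows superlinearly because $f\ge f_0$, so $X(\mu)$ exists for all $\mu>0$. Moreover, $f\ge f_k$ and $f(X_k)\le f_k(X_k)+\varepsilon_k$. Hence $X(\mu_k)$ is an $\varepsilon_k$-minimizer of $f_k+\mu_k\Psi_{\mu_k}$, and it lies within $2/k$ of $Y_{k\bmod2}$. □

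The second construction will make the dual path oscillate.

**Lemma 4.2.** *Let $1/8>\tau_1>\tau_2>\cdots$ tend to $0$. For each $k$, let a sequence of triples $(w,d,g)\in\mathbb R^{n-1}\times(0,\infty)\times\mathbb R^{n-1}$ be given, along which*
$$d\to0,\qquad\|w\|^2+\|g\|^2=o(d).$$
*Then one can select a triple $(w_k,d_k,g_k)$ from each sequence and find a coercive $C^\infty$ convex function $r\ge0$ on $\mathbb R\times\mathbb R^{n-1}$ such that $r(0,0)=0$ and*
$$\nabla r(\tau_k,w_k)=(d_k,g_k)\quad\text{for all }k.$$

*Proof.* We first look for a function of the form
$$r_0(\tau,w)=(1+\tau^2)\|w\|^2+q(\tau)^\top w+p(\tau).$$
Its second derivative in a direction $(a,v)$ is
$$a^2\big(2\|w\|^2+q''^\top w+p''\big)+8\tau a\,w^\top v+2a\,q'^\top v+2(1+\tau^2)\|v\|^2 .$$
For $|\tau|\le1/4$ we have $|8\tau a\,w^\top v|\le a^2\|w\|^2+\|v\|^2$. After completing squares, the second derivative is therefore at least $a^2(p''-\|q'\|^2-\|q''\|^2/4)$. Thus $r_0$ is convex on this strip provided that
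$$p''\ge\Lambda:=\|q'\|^2+\|q''\|^2.\tag{8}$$

Choose disjoint compact intervals $I_k\subset(0,1/8)$ with $\tau_k\in\operatorname{int}I_k$. Let $\xi_k$ be a smooth function supported in $I_k$ and equal to $1$ near $\tau_k$, and put $N_k=\int(\xi_k'^2+\xi_k''^2)$. Let $\zeta_k\ge0$ be smooth, of integral $1$, and supported in the gap between $I_{k+1}$ and $I_k$.

To a triple of the $k$th sequence associate
$$q_k=g_k-2(1+\tau_k^2)w_k,\qquad\alpha_k=d_k-2\tau_k\|w_k\|^2 .$$
As the triple runs through that sequence, $\alpha_k$ is eventually positive and tends to $0$, and $\|q_k\|^2=o(\alpha_k)$. We may thus select the triples successively so that $\|(\tau_k,w_k)\|<1/8$ and, with $\alpha_0=1$,
$$0<\alpha_k\le\frac{\alpha_{k-1}}2,\qquad N_k\|q_k\|^2\le\frac{\alpha_k}4,\qquad\|q_k\|\,\|\xi_k\|_{C^k}+\alpha_k\|\zeta_k\|_{C^k}\le2^{-k}.$$
Then $q=\sum_k\xi_kq_k$ is smooth. Put
$$m_k=\alpha_k-\alpha_{k+1}-\int_{\tau_{k+1}}^{\tau_k}\Lambda .$$
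The integral is at most $\alpha_k/4+\alpha_k/8$, so $0\le m_k\le\alpha_k$.

Define $p$ by $p=0$ on $(-\infty,0]$ and $p''=\Lambda+\sum_km_k\zeta_k$. This function is smooth and satisfies (8). Since $p'(\tau_k)-p'(\tau_{k+1})=\alpha_k-\alpha_{k+1}$, summation gives $p'(\tau_k)=\alpha_k$. Together with $q(\tau_k)=q_k$ and $q'(\tau_k)=0$, this yields $\nabla r_0(\tau_k,w_k)=(d_k,g_k)$. Also, $r_0$ and $\nabla r_0$ vanish at the origin.

Finally, let $\omega$ be a smooth cutoff equal to $1$ on the ball of radius $1/6$ and supported in the ball of radius $1/4$. Set
$$r=\omega r_0+M\,h\big(\|(\tau,w)\|^2-1/64\big).$$
The second summand is convex and coercive. Its Hessian is at least $cMI$ on the annulus between the radii $1/6$ and $1/4$. So $r$ is convex for large $M$. It agrees with $r_0$ on the ball of radius $1/8$ and has all the stated properties. □

### 4.2. Divergence for every fixed Legendre function

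We use the following consequence of the Kuratowski–Ulam theorem [16, Theorem 15.1], applied in polar coordinates.

(KU) *If $O\subset\mathbb R^n\setminus\{0\}$ is open and nonempty and $N$ is meager, then some ray from the origin contains uncountably many points of $O\setminus N$.*

**Theorem 4.3.** *Let $n\ge3$, and let $\Psi$ be any Legendre function on $\mathcal S^n_+$. There is a problem $(P)$ with a $C^\infty$ convex objective, satisfying (A1)–(A3), for which one of the following holds.*

*(a) There are no equality constraints, and the primal central path of $\Psi$ does not converge.*

*(b) There is one equality constraint, the problem has a strictly complementary solution, and the dual central path of $\Psi$ does not converge.*

*Proof.* Put $G=-\nabla\Psi$. For $\eta>0$, call a pair $(u,X)\in(\mathbb R^n\setminus\{0\})\times\mathcal S^n_{++}$ *$\eta$-separating* if
$$\langle G(X),X-uu^\top\rangle>\eta\,|u^\top G(X)u|.$$
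Let $B_\eta$ be the set of $u\ne0$ such that $(u,uu^\top)$ is a limit of $\eta$-separating pairs. This set is closed in $\mathbb R^n\setminus\{0\}$.

*Case 1: some $B_\eta$ contains a nonempty open set $O$.* Let $O_j$ consist of the points $u\in O$ that belong to an $\eta$-separating pair $(u,X)$ with $\|X-uu^\top\|<1/j$. Each $O_j$ is open, and it is dense in $O$ by the definition of $B_\eta$. By (KU), some ray contains uncountably many points of $\bigcap_jO_j$. Two of them, $u_0$ and $u_1$, give matrices $Y_i=u_iu_i^\top$ with $Y_1=(1+s)Y_0$ and $0<s\le\eta$.

For $j\in\{0,1\}$, there are matrices $X$ arbitrarily close to $Y_j$ such that $(u_j,X)$ is $\eta$-separating. For $i\in\{0,1\}$, the difference $Y_i-Y_j$ is a multiple of $Y_j$ with coefficient at most $\eta$ in modulus. Hence
$$\langle G(X),Y_i-X\rangle\le\langle G(X),Y_j-X\rangle+\eta\,|\langle G(X),Y_j\rangle|<0 .$$
Lemma 4.1 gives (a).

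*Case 2: every $B_\eta$ is nowhere dense.* By (KU), some ray contains uncountably many points outside $\bigcup_jB_{1/j}$. After an orthogonal change of coordinates, this is the ray through $\mathbf e_1$. So there is an uncountable set $Z\subset(0,\infty)$ such that, for each $z\in Z$ and each $\eta>0$,
$$\langle G(X),X-uu^\top\rangle\le\eta\,|u^\top G(X)u|\quad\text{for all }(u,X)\text{ near }(\sqrt z\,\mathbf e_1,zE_1),\ X\succ0.\tag{9}$$
We proceed in three steps.

*Step 1. Points with $X_{22}=X_{33}$ and a prescribed dual block.* Fix $z\in Z$ and $a\in\{-\frac12,0,\frac12\}$. Let $\pi_2=1+a$, $\pi_3=1-a$, and $\pi_i=1$ for $i>3$. For $t\in[-1,1]$, let $c_2=\max\{t,0\}$, $c_3=\max\{-t,0\}$, and $c_i=0$ for $i>3$. Define
$$C_t=\sum_{i=2}^n\pi_i(\mathbf e_i-c_i\mathbf e_1)(\mathbf e_i-c_i\mathbf e_1)^\top,\qquad u_t=\sqrt z\Big(\mathbf e_1+\sum_{i=2}^nc_i\mathbf e_i\Big).$$
Then $C_tu_t=0$. If $X\succeq0$ is the Gram matrix of vectors $x_1,\dots,x_n$, then
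$$\langle C_t,X\rangle=\sum_{i=2}^n\pi_i\|x_i-c_ix_1\|^2.\tag{10}$$
On $\{X\succeq0:X_{11}=z\}$, this function is at least $c\|X\|-C$, uniformly in $t$, and it vanishes only at $u_tu_t^\top$.

For small $\mu$ and all $t\in[-1,1]$, the problem
$$\min\{\langle C_t,X\rangle+\mu\Psi(X):X_{11}=z\}$$
therefore has a unique solution $X_{t,\mu}\succ0$, and these solutions are uniformly bounded. They depend continuously on $t$, by uniqueness and lower semicontinuity. If $(t_k,\mu_k)\to(t,0)$, comparison with positive definite feasible points shows that every limit point of $X_{t_k,\mu_k}$ minimizes $\langle C_t,\cdot\rangle$. Thus $X_{t,\mu}\to u_tu_t^\top$ uniformly in $t$ as $\mu\to0$.

The difference between the $(2,2)$ and $(3,3)$ entries of $u_tu_t^\top$ is $zt|t|$. By the intermediate value theorem, for small $\mu$ there is $t=t(\mu)$ such that $X=X_{t,\mu}$ satisfies $X_{22}=X_{33}$. Uniform convergence forces $t\to0$ and $X\to zE_1$. The optimality condition reads
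$$S:=\mu G(X)=C_t+\delta E_1$$
for some real $\delta=\delta(\mu)$. Lemma 2.2(i) gives $S_{11}=o(\|S\|)$. The other entries of $S$ are bounded, so $S_{11}\to0$, and hence $\delta\to0$.

*Step 2. Estimates.* We have $u_t^\top Su_t=\delta z$ and $\langle S,X-u_tu_t^\top\rangle=\langle C_t,X\rangle>0$. By (9), $\delta\ne0$ for small $\mu$, and
$$\langle C_t,X\rangle=o(|\delta|).$$
Formula (10) now gives $\|x_i\|=c_i\sqrt z+o(|\delta|^{1/2})$ for $i\ge2$. Since $\|x_2\|=\|x_3\|$ and $c_2-c_3=t$, it follows that $t^2=o(|\delta|)$. Consequently, $\|x_i\|^2=o(|\delta|)$ for all $i\ge2$.

Put $w=(X_{12},\dots,X_{1n})$ and $g=2(S_{12},\dots,S_{1n})$. For $i\ge2$ we have $|X_{1i}|\le\sqrt z\,\|x_i\|$ and $S_{1i}=-\pi_ic_i$. Also, $S_{11}=\delta+O(t^2)$. Therefore
$$0\ne S_{11}\to0,\qquad\|w\|^2+\|g\|^2=o(|S_{11}|).\tag{11}$$
The lower right block of $S$ is $\operatorname{diag}(\pi_2,\dots,\pi_n)$.

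*Step 3. The objective.* For each pair $(z,a)$, pass to a sequence $\mu\to0$ on which $S_{11}$ has constant sign. For each $z$, two of the three values of $a$ give the same sign. Hence there are a sign $\varsigma\in\{-1,1\}$, two values $a_0\ne a_1$ and an uncountable set $Z'\subset Z$ such that $(z,a_0)$ and $(z,a_1)$ both give the sign $\varsigma$ for all $z\in Z'$.

An uncountable set of reals contains a point at which it accumulates from both sides. So there are $z_\infty>0$ and $z_k\in Z'$ such that $\tau_k=\varsigma(z_k-z_\infty)$ decreases strictly to $0$, with $\tau_1<1/8$.

Apply Lemma 4.2, taking as the $k$th sequence the triples $(w,\varsigma S_{11},g)$ obtained from $(z_k,a_{k\bmod2})$ with $\mu<1/k$. Its hypothesis holds by (11). Let $(\mu_k,X_k,S_k)$ correspond to the selected triples, and define
$$f(X)=r\big(\varsigma(X_{11}-z_\infty),X_{12},\dots,X_{1n}\big)+\sum_{i=2}^nX_{ii}.$$
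This function is convex, $C^\infty$ and coercive on $\mathcal S^n_+$. The problem
$$\min\{f(X):X_{22}=X_{33},\ X\succeq0\}$$
satisfies (A1)–(A3). The pair $X^*=z_\infty E_1$, $S^*=I-E_1$ satisfies (1) and is strictly complementary, that is, $X^*+S^*\succ0$.

By construction, $X_k$ is strictly feasible and
$$-\mu_k\nabla\Psi(X_k)=S_k=\nabla f(X_k)+a_{k\bmod2}(E_2-E_3).$$
These are the conditions (3), so $S(\mu_k)=S_k$. Its $(2,2)$ entry alternates between $1+a_0$ and $1+a_1$, while $\mu_k\to0$. This proves (b). □

### 4.3. Sharpness of the hypotheses and examples

By Theorem 4.3, for $n\ge3$ the assumption $S(D)\neq\{0\}$ cannot be removed from Theorem 3.7, even by choosing another fixed barrier. The coupling of the eigenvalues in that theorem is also essential.

**Corollary 4.4.** *Let $\upsilon$ be any kernel and $n\ge4$. There is a problem with a $C^\infty$ convex objective, satisfying (A1)–(A3) and $0\notin S(D)$, for which the primal-dual central path of $\Psi_\upsilon$ does not converge.*

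*Proof.* Take the problem given by Theorem 4.3 in order $n-1$. Append a diagonal block $x\ge0$ of order one, and add $x$ to the objective. Problem $(P_\mu)$ splits into two independent problems, so the path still diverges. Every optimal slack has last diagonal entry $1$. □

We turn to the hypotheses of Theorem 3.6.

**Proposition 4.5.** *Let $n\ge2$, and let $\upsilon,\sigma$ be kernels with $t\sigma'(t)$ bounded as $t\to\infty$. The primal-dual path of (6) converges for all problems of order $n$ with $C^\infty$ convex objectives satisfying (A1)–(A3) if and only if (H1) and (H2) hold.*

*Proof.* Sufficiency is Theorem 3.6. For necessity, write $-\nabla\Psi_\mu(X)=\gamma_\mu(X)$, where $\gamma_\mu(s)=\varphi(s)+\psi(s/\mu)/\mu$. The assumption on $\sigma$ gives $\psi>0$. It also shows that, as $\mu\to0$, $\gamma_\mu$ is uniformly bounded on compact subsets of $(0,\infty)$, say by $C$ on $[1,2]$.

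Suppose that (H1) or (H2) fails. Then there is $c>0$ such that, for some arbitrarily small $x>0$,
$$x\gamma_\mu(x)=x\varphi(x)+(x/\mu)\,\psi(x/\mu)\ge c$$
along a sequence $\mu\to0$.

Choose $z_0\ne z_1$ in $[1,2]$ with $C|z_0-z_1|<c$, and put $Y_j=z_jE_1$. For $X=\operatorname{diag}(z_j,x,\dots,x)$, any limit point $G$ of $\gamma_\mu(X)$ along that sequence satisfies
$$\langle G,Y_i-X\rangle\le C|z_0-z_1|-(n-1)c<0\qquad(i=0,1).$$
Lemma 4.1 yields a divergent primal path. □

**Remark 4.6.** The bound $n\ge3$ in Theorem 4.3 is optimal. Let $n=2$ and $\Psi(X)=-\operatorname{trace}(X^{1/2})$. The primal path converges by Remark 3.3. The slack $S(\mu)=\frac\mu2X(\mu)^{-1/2}$ is bounded by Lemma 3.4, and its limit points satisfy (1). So we only need to consider the case of two distinct optimal slacks.

Their difference lies in $\operatorname{Im}\mathcal A^*$ and is orthogonal to $S(P)$, hence to $X^0$. It is therefore indefinite, which in order two forces their mean to be positive definite. Thus $S(P)=\{0\}$ and $b=0$.

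Now $\mathcal A(S(\mu)^{-2})=0$, so $S(\mu)$ minimizes $\operatorname{trace}(S^{-1})$ over the positive definite elements of $\nabla f(X(\mu))+\operatorname{Im}\mathcal A^*$. Compare it with $S^*+\nabla f(X(\mu))-\nabla f(0)$, where $0\prec S^*\in S(D)$. This shows that every limit point is the unique minimizer of $\operatorname{trace}(S^{-1})$ over $S(D)\cap\mathcal S^2_{++}$.

We finish with three examples.

**Example 4.7.** Let $\upsilon(s)=s\log s-s$. By Remark 3.3, alternative (a) of Theorem 4.3 cannot occur for $\Psi_\upsilon$. So the entropic dual path diverges for some $C^\infty$ convex problem of order $3$ with one equality constraint, despite strict complementarity.

Now take $\sigma(t)=1/t$, for which $\hat\sigma(s)=-2\sqrt s$. The penalized objective becomes
$$f(X)+\mu\operatorname{trace}(X\log X-X)+\mu^2\operatorname{trace}(X^{-1}).$$
By Theorem 3.6, the last term leaves the primal limit unchanged and makes the dual slack converge to the maximizer of $\operatorname{trace}(S^{1/2})$ over $S(D)$.

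**Example 4.8.** Fix $\varepsilon>0$ and choose the kernels by
$$-\upsilon'(s)=\min\{1/s,(\varepsilon s)^{-1/2}\},\qquad-\sigma'(t)=\min\{1/t,1/(\varepsilon t^2)\}.$$
Conditions (H1) and (H2) hold, and $\hat\sigma'=\upsilon'$. Suppose that the positive eigenvalues of the analytic centers of $S(P)$ and $S(D)$ are at least $\varepsilon$. Since $\upsilon'(s)=-1/s$ for $s\ge\varepsilon$, these centers satisfy the condition of Lemma 3.2(ii). The path of (6) therefore converges to the two analytic centers. This covers problems without strict complementarity, where the logarithmic path may converge elsewhere even for a linear objective [10].

**Example 4.9.** The kernel $\upsilon(s)=-2\log s+\cos(\log s)$ is analytic on $(0,\infty)$ and belongs to the class of [13]. Indeed,
$$\upsilon'(s)=-\frac{2+\sin\log s}{s}<0,\qquad\upsilon''(s)=\frac{2+\sin\log s-\cos\log s}{s^2}>0.$$
Consider the linear problem $\min\{X_{11}:X_{12}=0,\ X_{22}=e^\pi X_{11},\ X\in\mathcal S^2_+\}$. Conditions (3) for $\Psi_\upsilon$ give
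$$X_{11}(\mu)=4\mu,\qquad S_{11}(\mu)=\tfrac14\big(2+\sin\log(4\mu)\big).$$
The dual path has no limit. Analyticity of the kernel on the open half-line is thus not sufficient in [13, Theorem 3.5].
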